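# A Capacity Trichotomy for Private Polynomial Computation With Lagrange Encoding or Large-Characteristic Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private polynomial computation (PPC), a user evaluates a secret polynomial of degree at most $g\ge2$ on $f$ messages stored with an $[n,k]$ linear code, and any $t$ databases may collude. We fix the code, allow any message length and any one-round protocol, and determine the order of the PPC capacity as $f\to\infty$. The result covers Reed–Solomon codes with Lagrange encoding over every finite field, and all linear codes over fields of characteristic $p>n-g$. For these codes the capacity is $\Theta(1)$, $\Theta(f^{-1/2})$, or $\Theta(f^{-1})$, and a rank test on the generator matrix decides which. The middle regime includes systematic Lagrange encoding with $t=1$ and $k<n\le g(k-1)+1$, where the best known scheme downloads all $f$ messages. Our scheme for this regime combines coded caching with private information retrieval and uses very long messages. The matching converse holds for nonlinear protocols and rests on a correlation bound for Gowers norms. When every function is a candidate, a trichotomy holds for all linear codes over all finite fields. A binary example shows that the rank test for polynomials can fail in small characteristic.

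## I. Introduction

Private information retrieval (PIR) [2] lets a user read one of $f$ stored messages without revealing which one. Private computation replaces the message by a function of the messages. For linear functions this costs nothing extra. Sun and Jafar showed this for replicated storage [3]. Obead, Lin, Rosnes, and Kliewer [1] showed it for a large class of $[n,k]$ linear codes, where the capacity equals that of PIR with maximum distance separable (MDS) codes [4] and tends to $1-k/n$.

Polynomials of degree $g\ge2$ are less well understood. The schemes of Karpuk [5], Raviv and Karpuk [6], Obead *et al.* [1], and Zhu *et al.* [7] build on star-product PIR [8] and Lagrange encoding [9]. With Reed–Solomon (RS) storage and $t$ colluding databases, they all need $n>g(k-1)+t$. For shorter codes, [1] downloads all the messages, at rate $1/f$. The converse stated in [1], however, stays bounded away from zero when $n>k$. The two bounds thus differ by a factor of order $f$ for high-rate codes. Related lower bounds concern linear homomorphic secret sharing [10] and nonprivate computation of quadratics on RS-coded data [11].

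In this work we close that gap up to constant factors, for RS codes and for many others. Our contributions are as follows.

- We determine the order of the PPC capacity for every Lagrange-encoded RS code and for every linear code of characteristic $p>n-g$ (Theorem 1). Only three orders occur: $1$, $f^{-1/2}$, and $f^{-1}$. The implied constants depend on the code and on $g$.
- We prove the converse for all one-round protocols and all message lengths (Theorem 2). It combines a cut-set argument of the kind used in coded caching [12] with a discrepancy bound in the tradition of Babai, Nisan, and Szegedy [13].
- We give a scheme of rate $\Omega(f^{-1/2})$ that works over every field (Theorem 4). On a systematic code of minimum distance greater than $t$, it computes arbitrary functions. As in [1], its message length is exponential in the number of candidates.
- We classify all linear codes, over all finite fields, when every function is a candidate (Corollary 3). For polynomials, we show that our criterion can fail in characteristic two (Proposition 1).

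The scheme treats each candidate function as a user in the coded caching system of Maddah-Ali and Niesen [12], with a hypercube placement as in [14]. Virtual users have been used before for demand privacy in caching [15]. A square-root tradeoff of a similar kind appears in PIR with preprocessing [16].

The discrepancy bound (Theorem 3) belongs to the *true complexity* problem of Gowers and Wolf [17]. Hatami and Lovett [18] proved a qualitative form of it over prime fields of large characteristic. We need polynomial bounds, because the message length is unrestricted. Manners [19] proved such bounds over prime fields when the $(g+1)$-th tensor powers of all the linear forms are independent, and conjectured them in general. Storage codes need not satisfy this condition. The recent inverse theorems [20], [21] are quasipolynomial or limited to the $U^4$ norm. We therefore give a direct proof of the case we need.

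Section II describes the model and states the main theorem. Section III proves the converse, and Section IV gives the schemes. Section V completes the classification, Section VI treats the binary example, and Section VII concludes. The Appendix proves Theorem 3.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. The field $\mathbb F_q$ has characteristic $p$, and $\chi$ is a fixed nontrivial additive character of it. Entropies are in $q$-ary units. The unit vectors of $\mathbb F_q^k$ are $e_1,\dots,e_k$. The storage code has minimum distance $d_{\min}$ and a $k\times n$ generator matrix $\mathsf G$ with columns $\ell_1,\dots,\ell_n$. Asymptotic notation refers to $f\to\infty$ with $q,\mathsf G,g,t$ fixed.

### B. Problem Statement and System Model

We use the model of [1] and allow $t$ databases to collude, where $1\le t<n$. There are $f$ independent uniform messages, each with $\beta$ stripes of $k$ symbols, so the message length is $L=\beta k$. Stripe $b$ of all messages forms a matrix $W_b\in\mathbb F_q^{f\times k}$. Stacking these gives $\mathbf W\in\mathbb F_q^{f\beta\times k}$. Database $j$ stores $\mathbf W\ell_j$.

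The user chooses a candidate $\phi:\mathbb F_q^f\to\mathbb F_q$ and wants the $L$ symbols $\phi(W_be_i)$ for $b\in[\beta]$ and $i\in[k]$. The user sends discrete random queries $Q_1,\dots,Q_n$, independent of $\mathbf W$. The answer $A_j$ is an arbitrary function of $Q_j$ and $\mathbf W\ell_j$. We require:

- **Privacy.** For every $T\subseteq[n]$ with $|T|=t$, the distribution of $Q_T$ does not depend on $\phi$.
- **Recovery.** The desired symbols are determined by $\phi$, the queries, and the answers.

**Definition 1.** The download cost is $D=\sum_jH(A_j\mid Q_j)$, which by privacy does not depend on $\phi$. The rate is $L/D$. The capacity $C_g(f)$ is the supremum of the rates over all $\beta$ and all protocols, when the candidates are all polynomials of degree at most $g$ with zero constant term.

Our schemes have answers of fixed length, so the results also hold with $D=\sum_jH(A_j)$. The rate in [1] has an extra factor, the least entropy of a candidate. For nonzero candidate functions this factor lies between $-\log_q(1-2^{-g})$ and $1$, so it does not affect orders of growth.

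### C. Background

Let $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ be distinct, and let $\gamma_1,\dots,\gamma_k\in\mathbb F_q$ be distinct. Let $\iota_1,\dots,\iota_k$ be the Lagrange basis for the $\gamma_i$. *Lagrange encoding* takes $\ell_j=(\iota_1(\alpha_j),\dots,\iota_k(\alpha_j))^{\mathsf T}$. It is systematic if every $\gamma_i$ is one of the $\alpha_j$. We put $\tilde k=g(k-1)+1$.

For a complex function $F$ on a finite abelian group, let $\partial_hF(x)=F(x)\overline{F(x+h)}$. The Gowers norms [22] are defined by
$$\|F\|_{U^d}^{2^d}=\mathbb E_{x,h_1,\dots,h_d}\,\partial_{h_1}\cdots\partial_{h_d}F(x).$$
They satisfy $|\mathbb EF|=\|F\|_{U^1}\le\|F\|_{U^2}\le\cdots$ and are multiplicative under tensor products. We call $F$ *bounded* if $|F|\le1$.

### D. Three Types of Storage Codes

**Definition 2.** A set $B\subseteq[n]$ is *$d$-complete* if
$$e_i^{\otimes d}\in\operatorname{span}\{\ell_j^{\otimes d}:j\in B\}\quad\text{for all }i\in[k].$$
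The matrix $\mathsf G$ has

- *Type I* if every set of $n-t$ databases is $g$-complete;
- *Type II* if it does not have Type I, but $[n]$ is $g$-complete and $d_{\min}>t$;
- *Type III* otherwise.

Contracting with $e_i$ shows that a $d$-complete set is $d'$-complete for $1\le d'\le d$. A set is $1$-complete exactly when it contains an information set. Hence all sets of size $n-t$ are $1$-complete exactly when $d_{\min}>t$.

**Theorem 1.** *Let $g\ge2$. Suppose that $p>n-g$, or that $\mathsf G$ is a Lagrange encoding. Then*
$$C_g(f)=\begin{cases}\Theta(1)&\text{for Type I},\\ \Theta(f^{-1/2})&\text{for Type II},\\ \Theta(f^{-1})&\text{for Type III}.\end{cases}$$
*The respective lower bounds $1/n$, $1/(2n\sqrt f)$, and $1/f$ hold for every $f$, every field, and every linear code of that type.*

## III. Converse Bound

**Definition 3.** A set $B\subseteq[n]$ is an *obstruction* if, for some $i\in[k]$, one of the following holds.

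- (O1) $e_i^{\otimes g}\notin\operatorname{span}\{\ell_j^{\otimes g}:j\in B\}$ and $p>|B|-g$.
- (O2) The vectors $\ell_j$, $j\in B$, lie in a union of $g$ subspaces, none of which contains $e_i$.

Condition (O2) also puts $e_i^{\otimes g}$ outside the span. Indeed, a product of $g$ linear functionals then vanishes at each $\ell_j$, $j\in B$, but not at $e_i$.

**Theorem 2.** *Let $g\ge2$.*

1. *If some set of $n-t$ databases is an obstruction, then $C_g(f)=O(f^{-1/2})$.*
2. *If $[n]$ is an obstruction, then $C_g(f)=O(f^{-1})$.*
3. *If $d_{\min}\le t$, then $C_g(f)\le k/f$.*

The proof uses the following bound, which is proved in the Appendix.

**Theorem 3.** *Let $g\ge2$, and let $B$ and $i$ satisfy (O1) or (O2). There is $c>0$ with the following property. For every $N$, every polynomial $\tau$ of degree at most $g$ on $\mathbb F_q^N$, and all bounded $F_j:\mathbb F_q^N\to\mathbb C$,*
$$\Bigl|\mathbb E_{w\in\mathbb F_q^{N\times k}}\,\chi(\tau(we_i))\prod_{j\in B}F_j(w\ell_j)\Bigr|\le\|\chi\circ\tau\|_{U^g}^{\,c}.\tag{1}$$

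### A. Hard Candidates

**Lemma 1.** *Let $B$ and $i$ be as in Theorem 3. There is $\kappa>0$ such that, for all large $f$ and all $m\le\kappa f$, there are candidates $\phi_1,\dots,\phi_m$ with the following property. For any $\beta$, put $Z=(\phi_v(W_be_i))_{v\in[m],\,b\in[\beta]}$. If $M=(M_j)_{j\in B}$ and each $M_j$ is a function of $\mathbf W\ell_j$, then*
$$H(Z\mid M)\ge(m-1)\beta-\frac{m}{\kappa f}H(M).\tag{2}$$

*Proof.* Let $R=\lfloor f/g\rfloor$, and label $Rg$ of the variables as $x_{r,s}$. For $u\in\mathbb F_q^R$, put
$$\phi_u(x)=\sum_{r=1}^Ru_r\,x_{r,1}\cdots x_{r,g}.$$
For $m\le R/10$, the Gilbert–Varshamov bound gives an $[R,m]$ code over $\mathbb F_q$ with distance at least $R/4$. Let $\phi_1,\dots,\phi_m$ correspond to a basis of this code.

For $a\ne0$, the $g$-fold difference of $ax_1\cdots x_g$ is a nonzero multilinear form. So there is $\rho<1$ with $\|\chi(ax_1\cdots x_g)\|_{U^g}\le\rho$ for all $a\ne0$.

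For $\lambda\in\mathbb F_q^{m\times\beta}$, let $|\lambda|$ be its number of nonzero columns. Then $\lambda\cdot Z$ is a polynomial in $\mathbf We_i$ made of at least $|\lambda|R/4$ such monomials in disjoint variables. Its phase therefore has $U^g$ norm at most $\rho^{|\lambda|R/4}$. Choose $\kappa$ so small that $\kappa f\le R/10$ and $\rho^{cR/4}\le q^{-\kappa f}$ for large $f$.

Let $y$ be a value of $M$ with probability $P(y)>0$. Apply (1) to the indicators of the events $M_j=y_j$. This gives
$$\bigl|\mathbb E[\chi(\lambda\cdot Z)\mid M=y]\bigr|\le\min\bigl\{1,\;q^{-\kappa f|\lambda|}/P(y)\bigr\}.$$
Put $\vartheta=m/(\kappa f)\le1$. Since $\min\{1,x\}^2\le x^\vartheta$, Parseval's identity yields
$$\sum_z\Pr[Z=z\mid M=y]^2\le q^{-m\beta}P(y)^{-\vartheta}\sum_\lambda q^{-m|\lambda|}\le q^{-m\beta}P(y)^{-\vartheta}2^\beta.$$
Shannon entropy is at least collision entropy. Taking logarithms and averaging over $y$ proves (2). ∎

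### B. Proof of Theorem 2

Let $B$ have size $n-t$ or $n$, and put $T=[n]\setminus B$. Given $m$ candidates, we couple $m$ runs of the protocol on the same data. First we sample $Q_T$, whose distribution is the same in all runs by privacy. Then, for each run $v$, we sample $Q_B^{(v)}$ from its conditional distribution given $Q_T$. Let $\mathcal Q$ denote all these queries.

The answers $A_T$ are common to all runs. Put $M_j=(A_j^{(1)},\dots,A_j^{(m)})$ for $j\in B$, and define $Z$ as in Lemma 1. By recovery, $(\mathcal Q,A_T,M)$ determines $Z$. Since $\mathcal Q$ is independent of the data,
$$H(Z\mid M,\mathcal Q)\le H(A_T\mid\mathcal Q)\le D,\qquad H(M\mid\mathcal Q)\le mD.\tag{3}$$

Suppose that $B$ is an obstruction. Use the candidates of Lemma 1, and apply (2) for each value of $\mathcal Q$. With (3), this gives
$$(m-1)\beta\le H(A_T\mid\mathcal Q)+\frac{m^2}{\kappa f}D.\tag{4}$$

For part 1, take $m=\lceil\sqrt f\rceil$. Then $D\ge(\sqrt f-1)\beta/(1+4/\kappa)$.

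For part 2, the set $T$ is empty. Taking $m=2$ gives $D\ge\kappa f\beta/4$.

For part 3, some $B$ of size $n-t$ has $e_i\notin\operatorname{span}\{\ell_j:j\in B\}$ for some $i$. Then $\mathbf We_i$ is independent of everything stored in $B$. Take the $f$ coordinate functions as candidates. By (3), $D\ge H(Z)=f\beta$.

Since $L=k\beta$, the three claims follow. ∎

## IV. PPC Schemes

### A. A Building Block

The next lemma is a form of the star-product scheme [5], [8].

**Lemma 2.** *Suppose that every set of $n-t$ databases is $d$-complete. Let $\Phi$ be a polynomial in $f\beta$ variables, of degree at most $d$ and with zero constant term. The user can obtain $\Phi(\mathbf We_i)$ by downloading $n$ symbols. The distribution of any $t$ queries depends on neither $\Phi$ nor $i$.*

*Proof.* Consider each monomial $\mathsf m$ of degree $d'\in[d]$, and let $a_{\mathsf m}$ be its coefficient in $\Phi$. The user independently draws a uniform solution $z_{\mathsf m}\in\mathbb F_q^n$ of
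$$\sum_jz_{\mathsf m,j}\,\ell_j^{\otimes d'}=a_{\mathsf m}\,e_i^{\otimes d'}.\tag{5}$$
Database $j$ receives all $z_{\mathsf m,j}$ and returns $\sum_{\mathsf m}z_{\mathsf m,j}\,\mathsf m(\mathbf W\ell_j)$. The value $\mathsf m(\mathbf W\ell)$ is linear in $\ell^{\otimes d'}$, so the answers sum to $\Phi(\mathbf We_i)$.

If $|T|=t$, then (5) has a solution that vanishes on $T$. So $z_{\mathsf m}$ has the same distribution on $T$ as a uniform solution of the homogeneous system. ∎

For Type I, running Lemma 2 once per desired symbol gives rate $1/n$. If only $d_{\min}>t$ is known, the case $d=1$ still retrieves any single message symbol privately at cost $n$.

### B. The Square-Root Scheme

**Theorem 4.** *Suppose that $d_{\min}>t$. Let $\phi_1,\dots,\phi_\mu:\mathbb F_q^f\to\mathbb F_q$ be any functions. Suppose that there are sets $J_i\subseteq[n]$ of size at most $r$, and functions $\psi_{v,i,j}$, such that*
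$$\phi_v(We_i)=\sum_{j\in J_i}\psi_{v,i,j}(W\ell_j)\quad\text{for all }v,\ i,\text{ and }W\in\mathbb F_q^{f\times k}.\tag{6}$$
*Then for every integer $s\ge1$ there is a private protocol for these candidates with $\beta=s^\mu$ and*
$$\frac DL\le r(s-1)+\frac{nf}{s}.\tag{7}$$
*In particular, the rate $1/(2\sqrt{rnf})$ is achievable.*

*Proof.* Index the stripes by $b\in\mathbb Z_s^\mu$, and let $u_1,\dots,u_\mu$ be the unit vectors of $\mathbb Z_s^\mu$. Let $v$ be the desired index.

*1) Fixed download.* For every $i\in[k]$, every $b$, and every nonzero $a\in\mathbb Z_s$, each database $j\in J_i$ sends
$$\sum_{v'=1}^\mu\psi_{v',i,j}(W_{b+au_{v'}}\ell_j).$$
By (6), the sum of these answers over $j$ is
$$S_i(a,b)=\sum_{v'=1}^\mu\phi_{v'}(W_{b+au_{v'}}e_i).$$

*2) Side information.* The user retrieves every symbol of every stripe with $b_v=0$. Each symbol is obtained by an independent run of Lemma 2 with $d=1$.

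*3) Recovery.* The user evaluates $\phi_v$ directly on the retrieved stripes. Every other stripe has the form $b+au_v$ with $b_v=0$ and $a\ne0$. For $v'\ne v$, the stripe $b+au_{v'}$ has $v$-th coordinate zero and is therefore known. So the user can cancel all terms of $S_i(a,b)$ except $\phi_v(W_{b+au_v}e_i)$.

*4) Privacy.* Step 1 does not depend on $v$. Step 2 consists of $fL/s$ independent private retrievals, whatever $v$ is.

*5) Rate.* Step 1 downloads at most $r(s-1)L$ symbols, and Step 2 downloads $nfL/s$. This is (7). Choosing $s=\lceil\sqrt{nf/r}\rceil$ gives the last claim. ∎

For a systematic code, (6) holds for all functions with $r=1$. If $[n]$ is $g$-complete, it holds for all polynomial candidates with $r=n$. Indeed, if $e_i^{\otimes d}=\sum_jz_j\ell_j^{\otimes d}$, then every homogeneous $\phi$ of degree $d$ satisfies $\phi(We_i)=\sum_jz_j\phi(W\ell_j)$.

**Example 1.** Take the systematic $[3,2]$ parity-check code and $t=1$. Here $n\le\tilde k$ for every $g\ge2$, so [1] downloads $f$ symbols per desired symbol. Theorem 4 downloads $s-1+3f/s$. This is $11$ for $f=12$, $59$ for $f=300$, and $599$ for $f=30000$, with $s=6$, $30$, and $300$.

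## V. Order of the PPC Capacity

### A. Proof of Theorem 1

The lower bounds for Types I and II were shown in Section IV. Downloading an information set gives rate $1/f$ for any code. Also $C_g(f)\le1$, since a message is a candidate.

We claim that, under either hypothesis, every set $B$ that is not $g$-complete is an obstruction. If $p>n-g$, this is (O1). For Lagrange encoding we show that
$$e_i^{\otimes g}\in\operatorname{span}\{\ell_j^{\otimes g}:j\in B\}\iff\gamma_i\in\{\alpha_j:j\in B\}\ \text{ or }\ |B|\ge\tilde k.\tag{8}$$
Put $\ell(z)=(\iota_1(z),\dots,\iota_k(z))^{\mathsf T}$, so that $e_i=\ell(\gamma_i)$. The entries of $\ell(z)^{\otimes g}$ have degree below $\tilde k$, so interpolation gives the implication from right to left. If the right side fails, split $B$ into $g$ groups of size at most $k-1$. The vectors $\ell(z)$ at any $k$ distinct points are independent, so (O2) holds. This proves (8) and the claim.

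For Type II, Theorem 2(1) now applies. For Type III, either $[n]$ is not $g$-complete or $d_{\min}\le t$, and Theorem 2(2) or 2(3) applies. ∎

### B. Special Cases

**Corollary 1.** *For Lagrange encoding over any finite field and $g\ge2$, the order of $C_g(f)$ is as follows.*

| Encoding | $\Theta(1)$ | $\Theta(f^{-1/2})$ | $\Theta(f^{-1})$ |
|---|---|---|---|
| Systematic | $n\ge\tilde k+t$ | $k+t\le n<\tilde k+t$ | $n<k+t$ |
| Nonsystematic | $n\ge\tilde k+t$ | $\max\{\tilde k,k+t\}\le n<\tilde k+t$ | $n<\max\{\tilde k,k+t\}$ |

*Proof.* Combine Theorem 1 with (8) and $d_{\min}=n-k+1$. ∎

For $t=1$ and $k<n<\tilde k$, two encoders of the same RS code thus have capacities that differ by a factor of order $\sqrt f$.

**Corollary 2.** *Let $g\ge2$. Over any finite field, every systematic MDS code with $k+t\le n\le g(k-1)+t$ has $C_g(f)=\Theta(f^{-1/2})$.*

*Proof.* Theorem 4 gives the lower bound. For the upper bound, take $n-t$ databases that omit the one storing $\mathbf We_1$. Split them into $g$ groups of size at most $k-1$. The MDS property gives (O2), and Theorem 2(1) applies. ∎

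**Corollary 3.** *Let $\mathsf G$ be any generator matrix over any finite field, and let all functions $\mathbb F_q^f\to\mathbb F_q$ be candidates. Let $\pi$ be the minimum, over $i\in[k]$, of the number of columns that are nonzero multiples of $e_i$. The capacity is $\Theta(1)$ if $\pi>t$. It is $\Theta(f^{-1/2})$ if $1\le\pi\le t$ and $d_{\min}>t$. Otherwise it is $\Theta(f^{-1})$.*

*Proof.* If $\pi>t$, the user splits $\phi$ into $t+1$ random additive shares for each $i$, and sends them to $t+1$ databases that hold $\mathbf We_i$. This gives rate $1/(t+1)$. The other lower bounds come from Theorem 4 and from downloading everything.

For the upper bounds, keep only the polynomial candidates of degree at most $g=n$. A set of databases with no nonzero multiple of $e_i$ satisfies (O2), since each column can be given its own subspace. Now apply Theorem 2. ∎

## VI. A Code in Small Characteristic

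Theorem 1 is false without its hypothesis, because arithmetic modulo $4$ can compute polynomials outside the span in Definition 2. The functions used below are nonclassical polynomials in the sense of [23].

**Proposition 1.** *For $g=2$ and $t=1$, there is a binary $[54,6]$ code of Type III with $C_2(f)\ge1/108$ for all $f$.*

*Proof.* On $\mathbb F_2^6$, let $\sigma(x)=x_1x_2+x_3x_4+x_5x_6+\sum_ix_i^2$. Let $\Omega$ be the matrix of the form $\sigma(x+y)+\sigma(x)+\sigma(y)$. Write $|\cdot|$ for the lift from $\mathbb F_2$ to $\{0,1\}\subset\mathbb Z$. Factoring over the three coordinate pairs gives
$$S(x):=\sum_{\sigma(\ell)=0}(-1)^{x\cdot\ell}=32\cdot\mathbf 1[x=0]-4(-1)^{\sigma(x)}.$$
So the set $J$ of nonzero zeros of $\sigma$ has $27$ elements. Moreover,
$$\sum_{\ell\in J}|x\cdot\ell|\,|y\cdot\ell|=\frac{S(0)-S(x)-S(y)+S(x+y)}4\equiv2\,|x^{\mathsf T}\Omega y|\pmod 4.$$

The only nonzero quadratic form that vanishes on $J$ is $\sigma$. Otherwise, two nonzero quadratic forms would have disjoint supports of total size $36$. This is impossible, since such forms have weight $16$ or at least $24$.

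Hence $J$ spans $\mathbb F_2^6$, and the matrices $\ell\ell^{\mathsf T}$, $\ell\in J$, span the hyperplane
$$Y_{12}+Y_{34}+Y_{56}+\textstyle\sum_iY_{ii}=0$$
in the space of symmetric matrices. Both $\Omega$ and $e_ie_i^{\mathsf T}$ lie outside this hyperplane, so their difference lies in it. Thus, for each $i$, there are odd integers $z_\ell$ with
$$\sum_{\ell\in J}z_\ell\,|x\cdot\ell|\,|y\cdot\ell|\equiv2|x_i||y_i|\pmod4\quad\text{for all }x,y.\tag{9}$$

Let $\mathsf G$ contain each $\ell\in J$ twice. Then $[n]$ is not $2$-complete, so $\mathsf G$ has Type III. Write a candidate as $\phi(x)=\sum_{a\le a'}\phi_{aa'}x_ax_{a'}$, and lift it to $\hat\phi(x)=\sum|\phi_{aa'}||x_a||x_{a'}|\bmod4$. The user sends uniform additive shares of $z_\ell\hat\phi$ to the two databases with column $\ell$. Each database returns the value of its share on its stored stripe. By (9), the $54$ answers sum to $2|\phi(W_be_i)|$ modulo $4$. Each answer has two bits. ∎

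Identity (9) also shows that (O1), like [19, Conjecture 1.1.7], needs a restriction on the characteristic.

## VII. Conclusion

For Lagrange encoding, and for all linear codes of characteristic $p>n-g$, the PPC capacity has order $1$, $f^{-1/2}$, or $f^{-1}$. Star-product schemes are order-optimal in the first case, and downloading everything is order-optimal in the third. In the second case, the square-root scheme improves on the known rates by a factor of order $\sqrt f$ and is order-optimal.

We have not determined the leading constants, and our proof under (O1) gives no explicit value of $c$. We have also not classified general codes in small characteristic, or found the shortest message length that permits the square-root rate.

## Appendix: Proof of Theorem 3

Rename the forms as $\ell_0=e_i$ and $\ell_1,\dots,\ell_n$, where now $n=|B|$. Put $V=\mathbb F_q^N$. All complex functions below are bounded, and $F_a(x)$ denotes $F(x+a)$ when $a$ is a group element.

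The plan is to replace each $F_j$ by a function that behaves like a single polynomial phase, and then to cancel its top degree by dilation. The replacement steps are Manners's "stashing" [19]. The groups in Part D are quantitative analogues of Szegedy's higher-order dual groups [24] and of the symbols of Green, Tao, and Ziegler [25].

### A. Cauchy–Schwarz Estimates

Suppose that $b_s$ is invariant under a subgroup $X_s$, for each $s\in[d]$. Then $d$ applications of Cauchy–Schwarz give
$$\Bigl|\mathbb E\,F\prod_sb_s\Bigr|^{2^d}\le\mathbb E_x\,\mathbb E_{h_s\in X_s}\,\partial_{h_1}\cdots\partial_{h_d}F(x).\tag{10}$$

Suppose that $\ell_1,\dots,\ell_n$ lie in $d$ subspaces that avoid $\ell_0$. Choose $c_s$ orthogonal to the $s$-th subspace with $c_s\cdot\ell_0=1$. Taking $X_s=\{vc_s^{\mathsf T}:v\in V\}$ in (10) gives
$$\Bigl|\mathbb E_w\prod_{j=0}^nF_j(w\ell_j)\Bigr|\le\|F_0\|_{U^d}.\tag{11}$$
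This proves the theorem under (O2), with $c=1$.

Now assume (O1). Discard zero forms, and merge proportional forms by multiplying their functions. This does not increase $n$, and it makes $\ell_0,\dots,\ell_n$ pairwise nonproportional. If $n\le g$, then (O2) holds. So we may assume $g<n<g+p$.

A *dual function of order $d$* is a convex combination of functions
$$x\mapsto\mathbb E_{y_1,\dots,y_d}\prod_{\omega\in\{0,1\}^d\setminus\{0\}}F_\omega(x+\omega\cdot y).$$
Dual functions are closed under conjugation, translation, and pullback by surjective homomorphisms. They are also closed under products: write the second set of variables as $y+a$ and average over $a$.

Every dual function $\mathcal D$ of order $d$ satisfies $|\mathbb E\,\psi\mathcal D|\le\|\psi\|_{U^d}$, by the Gowers–Cauchy–Schwarz inequality [22]. Conversely, $\|\psi\|_{U^d}^{2^d}=\mathbb E\,\psi\mathcal D$ for some such $\mathcal D$.

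### B. Significant Quantities and Tame Functions

Let $\Lambda$ be the average in (1), and suppose that no $c$ works. Then for each $\nu\in\mathbb N$ there is an instance with $|\Lambda|>\varepsilon_\nu^{1/\nu}$, where $\varepsilon_\nu=\|\chi\circ\tau\|_{U^g}\in(0,1)$. Taking tensor powers of the instances, we may assume $\varepsilon_\nu\to0$.

From now on, groups, functions, and points are sequences indexed by $\nu$. Fix a nonprincipal ultrafilter on $\mathbb N$. A sequence of numbers $x$ is *significant* if, for every constant $c>0$, the set of $\nu$ with $|x|>\varepsilon_\nu^c$ belongs to the ultrafilter. Thus $\Lambda$ is significant and $\|\chi\circ\tau\|_{U^g}$ is not.

Products and fixed nonzero multiples of significant numbers are significant. If an average is significant, so is its largest term. Averaging over $a$ therefore gives the *shift principle*: if $\mathbb EF$ and $\mathbb EF'$ are significant, then $\mathbb E\,FF'_a$ is significant for some $a$.

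We say that $\psi$ *correlates* with $\varphi$ if $\mathbb E\,\psi\varphi$ is significant. A function $\varphi$ is

- *nonnull* if $\mathbb E|\varphi|^2$ is significant;
- *$d$-tame* if every $\psi$ that correlates with $\varphi$ has significant $U^d$ norm, or equivalently correlates with a dual function of order $d$;
- *$d$-pure* if it is nonnull and $\varphi\overline{\varphi_a}$ is $d$-tame for every $a$.

Tame functions are closed under conjugation and translation. They are closed under surjective pullback, as one sees by averaging $\psi$ over the fibers. They are also closed under products: if $\mathbb E\,\psi\varphi\varphi'$ is significant, replace first $\varphi'$ and then $\varphi$ by a dual function.

The phase of a polynomial of degree below $d$ is $d$-tame, since multiplying by it preserves the $U^d$ norm. Hence the phase of a polynomial of degree at most $d$ is $d$-pure.

### C. Correlation With a Pure Function

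The first half of the next proof uses two devices of Gowers [22], box counting and dependent random choice.

**Lemma 3.** *Let $d\ge2$. If $F:V\to\mathbb C$ has significant $U^{d+1}$ norm, then $F$ correlates with a $d$-pure function.*

*Proof.* Put $r=d-1$, and write $\partial_h=\partial_{h_1}\cdots\partial_{h_r}$ for $h\in V^r$. In the group of pairs $(v,h)\in V\times V^r$, let $X_s$ be the subgroup that adds a vector to $v$ and subtracts it from $h_s$. Call a function *split* if it is a product of $X_s$-invariant functions, $s\in[r]$. For any $F'$, the function $\partial_hF'(v)$ equals $F'(v)$ times a split function.

*1) Frequencies.* Choose $\xi(h)\in V$ to maximize the modulus of
$$z(h)=\mathbb E_v\,\partial_hF(v)\,\chi(\xi(h)\cdot v).$$
Then $\delta:=\mathbb E_h|z(h)|^2\ge\mathbb E_h\|\partial_hF\|_{U^2}^4=\|F\|_{U^{d+1}}^{2^{d+1}}$ is significant. Let $\mathcal H=\{h:|z(h)|^2\ge\delta/2\}$. Expanding $|z(h)|^2$ gives
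$$\delta/2\le\mathbb E_{x}\,\mathbb E_{v,h}\,\mathbf 1_{\mathcal H}(h)\,\chi(-\xi(h)\cdot x)\,\partial_h(\partial_xF)(v).$$

For each $x$, apply (10) with the subgroups $X_1,\dots,X_r$ and $\{0\}\times V^r$. This removes all factors of $F$. Then average over $x$, using Jensen's inequality. We find that, for a significant fraction of $(h,o,e)\in(V^r)^3$, we have $h\in\mathcal H$ and
$$\sum_{S\subseteq[r]}(-1)^{|S|}\bigl(\xi(h^S)-\xi(h^S-e)\bigr)=0.$$
Here $h^S$ agrees with $o$ on $S$ and with $h$ elsewhere.

Fix a good $o$, and put $y=h-e$. We obtain a set $\mathcal E\subseteq\mathcal H\times V^r$, of significant density $\gamma$ in $V^r\times V^r$, on which
$$\xi(h)-\xi(y)=\sum_{s=1}^r\zeta_s(h-y,\,h).\tag{12}$$
Each $\zeta_s$ ignores the $s$-th coordinate of its second argument.

*2) Choice of a neighborhood.* Let $\mathcal N_y=\{h:(h,y)\in\mathcal E\}$ and $K(h,h')=\Pr_y[h,h'\in\mathcal N_y]$. With the convention $0/0=0$,
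$$\mathbb E_y\,\mathbb E_{h,h'}\frac{\mathbf 1[h,h'\in\mathcal N_y]}{K(h,h')}\le1.$$
At least a fraction $\gamma/2$ of the sets $\mathcal N_y$ have density at least $\gamma/2$. One of these, say $\mathcal N$, therefore satisfies
$$\mathbb E_{h,h'}\frac{\mathbf 1[h,h'\in\mathcal N]}{K(h,h')}\le\frac2\gamma.\tag{13}$$
Write $\partial_hF(v)=F(v)\Pi(v,h)$ with $\Pi$ split, and define
$$\varphi(v)=\mathbb E_h\,\mathbf 1_{\mathcal N}(h)\,\frac{\overline{z(h)}}{|z(h)|}\,\chi(\xi(h)\cdot v)\,\Pi(v,h).$$
Then $\mathbb E\,F\varphi=\mathbb E_h\mathbf 1_{\mathcal N}(h)|z(h)|$ is significant. In particular, $\varphi$ is nonnull.

*3) Purity.* Let $\psi$ and $a$ be arbitrary, and let $\eta>0$. Expand $I=\mathbb E\,\psi\varphi\overline{\varphi_a}$ as an average over $v,h,h'$. By (13), the pairs with $K(h,h')<\eta$ contribute at most $2\eta/\gamma$.

For the other pairs, insert the factor $1=K(h,h')^{-1}\,\mathbb E_y\mathbf 1[h,h'\in\mathcal N_y]$. Then fix $h-y$ and $h'-y$, which leaves an average over $(v,h)$. On its support, (12) gives $\xi(h)-\xi(h')=\sum_s\zeta'_s(h)$, where $\zeta'_s$ does not depend on $h_s$. Now write
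$$\chi(\zeta'_s(h)\cdot v)=\chi\bigl(\zeta'_s(h)\cdot(v+h_s)\bigr)\,\chi\bigl(-\zeta'_s(h)\cdot h_s\bigr).$$
The first factor is $X_s$-invariant. So the integrand is $\eta^{-1}\psi(v)$ times a split function times a bounded function of $h$.

Apply (10) with $X_1,\dots,X_r$ and $V\times\{0\}$. This bounds the average by $\eta^{-1}\|\psi\|_{U^d}$. Choosing $\eta=\|\psi\|_{U^d}^{1/2}$, or letting $\eta\to0$ if this is zero, gives
$$|I|\le\frac3\gamma\,\|\psi\|_{U^d}^{1/2}.$$
Since $\gamma$ is significant, $\varphi\overline{\varphi_a}$ is $d$-tame. ∎

### D. The Group of Pure Functions

Fix $d\ge2$, and omit it from the words "pure" and "tame". For pure functions on a group $X$, write $\varphi\sim\varphi'$ if $\varphi\overline{\varphi'_a}$ is tame for every $a$.

**Lemma 4.** *The relation $\sim$ is an equivalence, and its classes form an abelian group $\mathcal P(X)$. Translation preserves classes, and conjugation negates them. A nonnull product of pure functions is pure, and its class is the sum of their classes. For pure $\varphi$, the following are equivalent: $[\varphi]=0$; $\varphi$ is tame; $\|\varphi\|_{U^d}$ is significant.*

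*Proof.* Reflexivity, symmetry, and $\varphi\sim\varphi_a$ are immediate. Suppose that $\varphi\sim\varphi'\sim\varphi''$ and that $\psi$ correlates with $\varphi\overline{\varphi''_a}$. Apply the shift principle with $|\varphi'|^2$. For some $b$, the function $\psi$ correlates with $(\varphi\overline{\varphi'_b})(\varphi'_b\overline{\varphi''_a})$, which is tame. This proves transitivity.

Since tame functions are closed under products, a nonnull product of pure functions is pure, and its class depends only on their classes. By the shift principle, finitely many pure functions can be translated so that their product is nonnull. This defines an associative and commutative addition. Its zero is $[1]$, the class of nonnull tame functions. As $|\varphi|^2$ is nonnull and tame, $[\overline\varphi]=-[\varphi]$.

If a pure $\varphi$ is tame, then its norm is significant, because $\overline\varphi$ correlates with it. Conversely, suppose that the norm is significant. Then $\overline\varphi$ correlates with a dual function $\mathcal D$. By the shift principle, any $\psi$ that correlates with $\varphi$ also correlates with some $\varphi\overline{\varphi_a}\mathcal D_a$, which is tame. So $\varphi$ is tame. ∎

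A surjective homomorphism $\pi:X'\to X$ induces an additive pullback $\pi^*:\mathcal P(X)\to\mathcal P(X')$. For the zero map, put $\pi^*=0$. If the $\varphi_j$ are pure and each $\pi_j$ is surjective or zero, Lemma 4 gives
$$\mathbb E_x\prod_j\varphi_j(\pi_jx+a_j)\ \text{ significant}\quad\Longrightarrow\quad\sum_j\pi_j^*[\varphi_j]=0.\tag{14}$$

For $\lambda\in\mathbb F_q^d$ and $S\subseteq[d]$, define $\pi_{S,\lambda}:V^d\to V$ by $\pi_{S,\lambda}(h)=\sum_{s\in S}\lambda_sh_s$. For $\theta\in\mathcal P(V)$, put
$$\Gamma(\theta;\lambda)=\sum_{S\subseteq[d]}(-1)^{d-|S|}\,\pi_{S,\lambda}^*\theta\ \in\mathcal P(V^d).$$
Write $\mathbf 1=(1,\dots,1)$.

**Lemma 5.** *The map $\Gamma$ is additive in $\theta$ and in each $\lambda_s$, and $\theta\mapsto\Gamma(\theta;\mathbf 1)$ is injective. Consequently, $p\theta=0$. Moreover, if $\varphi$ is pure and $m$ is an integer prime to $p$, then $v\mapsto\varphi(mv)$ has class $m^d[\varphi]$.*

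*Proof.* Additivity in $\theta$ is clear. Let $\theta=[\varphi]$ and $\eta=(\mathbb E|\varphi|^2)^2$. At least a fraction $\eta/2$ of all $a$ satisfy $\mathbb E|\partial_a\varphi|^2\ge\eta/2$. Among these, choose $a$ to minimize $\|\partial_a\varphi\|_{U^d}$. This function is nonnull and tame, so the minimum is significant. Hence $\|\varphi\|_{U^{d+1}}$ is significant.

In the average that defines this norm, translate the $d+1$ directions by $\lambda'_1h_1,\lambda_1h_1,\lambda_2h_2,\dots,\lambda_dh_d$. Average over $h$, and fix the original variables. Then (14) gives
$$\Gamma(\theta;\lambda_1+\lambda_1',\lambda_2,\dots)=\Gamma(\theta;\lambda_1,\lambda_2,\dots)+\Gamma(\theta;\lambda_1',\lambda_2,\dots).$$
The other coordinates are treated in the same way.

Next suppose that $\Gamma(\theta;\mathbf 1)=0$. Represent this class by a nonnull product $\prod_{S\ne\emptyset}\varphi^{S}(\sum_{s\in S}h_s)$, where each $\varphi^S$ is a translate of $\varphi$ or $\overline\varphi$. By Lemma 4, the product correlates with some function
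$$\mathbb E_{y_1,\dots,y_d\in V^d}\prod_{\omega\ne0}F_\omega(h+\omega\cdot y).$$
Subtract $h_s$ from the $s$-th coordinate of $y_s$, and then fix $y$. Each factor with $\omega_s=1$ no longer depends on $h_s$. So every factor except $\varphi^{[d]}$ omits some $h_s$. By (10), $\|\varphi\|_{U^d}$ is significant, and $\theta=0$.

The last two claims follow from injectivity, since $p\,\Gamma(\theta;\mathbf 1)=\Gamma(\theta;0,1,\dots,1)=0$ and $\Gamma(\theta;m\mathbf 1)=m^d\,\Gamma(\theta;\mathbf 1)$. ∎

### E. Lowering the Degree

For a polynomial $\tau$ of degree at most $g$, let
$$\tilde\tau(h_1,\dots,h_g)=\sum_{S\subseteq[g]}(-1)^{g-|S|}\,\tau\Bigl(\sum_{s\in S}h_s\Bigr).$$
This form is $\mathbb F_q$-multilinear, and $\|\chi\circ\tau\|_{U^g}^{2^g}=\mathbb E\,\chi(\tilde\tau)$. So multiplying $\tilde\tau$ by a nonzero scalar does not change the norm. Call $\tau$ *uniform* if the norm is not significant.

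Let $\mathsf S(d)$ be the statement that $\Lambda$ is significant for some uniform $\tau$ and some $d$-tame $F_1,\dots,F_n$. For each $j$, write $\Lambda=\mathbb E\,F_jR_j$. Here $R_j(v)$ is the average of the other $n$ factors over $\{w:w\ell_j=v\}$.

*1) $\mathsf S(n)$ holds.* Each $R_j$ is nonnull. It is $n$-tame by (11), with $\ell_j$ in the role of $\ell_0$. Replace $F_j$ by $\overline{R_j}$ for $j=1,\dots,n$ in turn. The average stays significant.

*2) If $\mathsf S(d+1)$ holds and $d\ge2$, then $F_1,\dots,F_n$ can be taken $d$-pure.* Indeed, $R_j$ correlates with the $(d+1)$-tame function $F_j$, so $\|R_j\|_{U^{d+1}}$ is significant. Replace $F_j$ by the function from Lemma 3, again one $j$ at a time.

*3) $\mathsf S(d+1)$ implies $\mathsf S(d)$ for $g<d<n$.* Take the $F_j$ to be $d$-pure, and let $\Psi(w)$ be the integrand of $\Lambda$. Let $m\in[p-1]$ be a primitive root modulo $p$. Since $0<d-g<p-1$, we have $m^g\not\equiv m^d\pmod p$. By the shift principle, there are $a_1,\dots,a_{m^d}$ for which
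$$\Psi(mw)\prod_{l=1}^{m^d}\overline{\Psi(w+a_l)}$$
has significant mean.

For $j\ge1$, the new factor at $\ell_j$ is nonnull. By Lemma 5 its class is $m^d[F_j]-m^d[F_j]=0$, so it is $d$-tame. The new polynomial has multilinear form $(m^g-m^d)\tilde\tau$, so it is uniform. This is $\mathsf S(d)$.

*4) $\mathsf S(g+1)$ is impossible.* Work with $d=g$, and take $F_1,\dots,F_n$ to be $g$-pure. The function $F_0=\chi\circ\tau$ is also $g$-pure. Put $\theta_j=[F_j]$.

Fix $c_1,\dots,c_g\in\mathbb F_q^k$ and $S\subseteq[g]$. In $\Lambda$, translate $w$ by $\sum_{s\in S}h_sc_s^{\mathsf T}$, average over $h$, and fix $w$. Apply (14), and take the signed sum over $S$. This gives
$$\sum_{j=0}^n\Gamma(\theta_j;\,c_1\cdot\ell_j,\dots,c_g\cdot\ell_j)=0.\tag{15}$$

For $a\in\mathbb F_q$ we have $[\chi(a\tilde\tau)]=\Gamma([\chi(a\tau)];\mathbf 1)$. For $a\ne0$ this class is nonzero, by uniformity and Lemmas 4 and 5. These classes therefore form a subgroup of $\mathcal P(V^g)$, which we identify with $\mathbb F_q$.

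By Lemma 5, applied to $V^g$, the group $\mathcal P(V^g)$ is an $\mathbb F_p$-vector space. The group $(\mathbb F_q^\times)^g$ acts on it by scaling the coordinates $h_s$. On the subgroup $\mathbb F_q$, the element $\lambda$ acts as multiplication by $\lambda_1\cdots\lambda_g$. The acting group has order prime to $p$. So averaging any linear projection gives an equivariant projection $P:\mathcal P(V^g)\to\mathbb F_q$.

Put $z_j=P(\Gamma(\theta_j;\mathbf 1))$, so that $z_0=1$. By equivariance, $P(\Gamma(\theta_j;\lambda))=z_j\lambda_1\cdots\lambda_g$. This also holds when some $\lambda_s=0$, since both sides then vanish. Applying $P$ to (15) gives
$$\sum_{j=0}^nz_j\prod_{s=1}^g(c_s\cdot\ell_j)=0\quad\text{for all }c_1,\dots,c_g.$$
Hence $\sum_jz_j\ell_j^{\otimes g}=0$ with $z_0=1$, contrary to (O1).

Steps 1 and 3 show that $\mathsf S(g+1)$ holds, and Step 4 shows that it does not. This contradiction proves Theorem 3. ∎
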